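\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{formation}{Formation Guideline}
\newcommand{\eps}{\varepsilon}

\title{How Many Robots Must Move? Tight Bounds for Order-preserving Circumnavigation with Dynamic Spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
When heterogeneous robots entrap a target, their spacing should follow their changing utilities. The spacing rule of Yao, Luo, Lu and Xiao minimizes the capture time, but a change in one utility forces at least $n-2$ of the $n$ robots to move in the rotating frame. We determine how far this number can be reduced. Suppose that utilities lie in $[1,\kappa]$, $\kappa\ge2$, and change one at a time, that robots keep their cyclic order, and that every gap must settle between $1-\eta$ and $1+\eps$ times its optimal value, where $\eps\le\eta\le1$ and $\eps\le1/50$. Then the best deterministic policy moves
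\[
\Theta\Big(\min\Big\{n,\ \sqrt{\kappa n/\eta}+\frac{\kappa}{\eps}\ln^2\Big(2+\frac{\eps n}{\kappa}\Big)\Big\}\Big)
\]
robots per change in the worst case. The lower bound allows central control and unlimited memory. The upper bound is attained by a smooth function of the current utilities, and is realized by an exponentially convergent control law for labelled robots that each know $O(\log n)$ sums of utilities. For fixed $\kappa$ there is a threshold at $\sqrt n$. Moving $o(\sqrt n)$ robots guarantees asymptotically nothing better than equal spacing, while moving $O(\sqrt n)$ robots gives a capture time within a factor $1+O(\ln^2n/\sqrt n)$ of the optimum.
\end{abstract}

\section{Introduction}

In circumnavigation control, a team of robots orbits a target while holding a formation on a circle. Equal spacing can be produced by cyclic pursuit in the plane \cite{marshall} and by encirclement controllers in 3D space \cite{franchi}. Arbitrary spacing can be reached without overtaking if it is prescribed in advance \cite{wang}. Yao, Luo, Lu and Xiao \cite{yao} make the spacing dynamic. Each robot has a \textit{utility}, such as its maximum speed, and a \textit{formation guideline} maps the utilities to the spacing. Their main guideline minimizes the time needed to intercept a fleeing target. They give a distributed law that converges to it exponentially and preserves the order of the robots.

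In the four-robot experiment of \cite{yao}, the robot opposite the one whose utility changes is reported to be almost unaffected. Such behaviour would be valuable in a large team, where utilities change often and every manoeuvre interrupts steady motion. However, under this guideline each change makes at least $n-2$ robots manoeuvre, whatever control law is used. The problem formulation of \cite{yao} admits any smooth guideline, so we ask how much better another guideline can do.

Related costs appear in barrier coverage, where one minimizes the number of sensors moved \cite{mehrandish} or the largest displacement \cite{chen} in a single deployment. Perimeter guarding by heterogeneous teams \cite{feng} is also a static problem. The closest dynamic problem is list labelling, in which $n$ items are kept sorted in an array under insertions. With constant relative slack, $O(\log^2n)$ moves per insertion suffice on average \cite{itai} and in the worst case \cite{willard}. Bul\'anek, Kouck\'y and Saks \cite{bks}, building on Dietz and Zhang \cite{dietz}, show that this is optimal for deterministic algorithms. Randomized algorithms do better in expectation \cite{bender22,bender24}. These results do not settle our question. Here the robots stay while their weights change, every gap is bounded from above after every change, and a guideline must be a deterministic smooth function of the current weights. We know of no earlier bound on the number of robots that dynamic spacing has to disturb.

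This paper makes two contributions. First, we construct a smooth, nearly optimal guideline under which few robots move, together with a control law that realizes it. For utilities in a fixed range $[1,\kappa]$, it moves $O(\sqrt n)$ robots per change and loses a factor $1+O(\ln^2n/\sqrt n)$ in capture time. It uses more information than the law of \cite{yao}: each robot needs a label and $O(\log n)$ sums of utilities. Second, we prove that no deterministic order-preserving policy improves on it by more than an absolute constant factor, over the whole parameter range stated in the abstract. For fixed $\kappa$, we also show that asymptotically nothing better than equal spacing can be guaranteed by moving $o(\sqrt n)$ robots, or by a guideline that ignores labels and moves $o(n)$ robots.

Two ideas are borrowed from list labelling. The construction shares its tolerance among the levels of a binary tree, as in \cite{itai}. The logarithmic term of the lower bound adapts the lazy simulation and the nested-interval adversary of \cite{bks}. All proofs are given in full.

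Section \ref{sec2} formulates the problem. Section \ref{sec3} presents the guideline and the control law, and Section \ref{sec4} proves the lower bounds. Section \ref{sec5} closes with limitations and open questions.

\section{Problem Formulation}\label{sec2}

Consider $n\ge3$ robots $r_1,\dots,r_n$, modelled as kinematic points and labelled counter-clockwise. Let $(\rho_i,\varphi_i,z_i)$ be the cylindrical coordinates of $r_i$ about the target. As in \cite{franchi,yao}, a feedback transformation lets a robot with $\rho_i>0$ command $(\dot\rho_i,\dot\varphi_i,\dot z_i)$ directly. The team is to orbit at radius $\rho^*>0$, height $0$ and angular speed $\omega^*$.

The \textit{phase} of $r_i$ is the real number $\theta_i=\varphi_i-\omega^*t$. Indices are extended periodically, with $\theta_{i+n}=\theta_i+2\pi$. A \textit{formation} is a vector of phases whose gaps $\Delta_i=\theta_{i+1}-\theta_i$ are all positive. Thus all formations have the same cyclic order.

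Robot $r_i$ has a utility $\mu_i\in[1,\kappa]$, where $\kappa\ge2$. Put
\begin{equation}\label{eqf}
d_i=\frac{\mu_i+\mu_{i+1}}2,\qquad W=\sum_{i=1}^n\mu_i=\sum_{i=1}^nd_i,\qquad f_i=\frac{2\pi d_i}{W}.
\end{equation}
The spacing $\Delta_i=f_i$ is the first formation guideline of \cite{yao}. If utilities are maximum speeds, the two robots bounding gap $i$ need time $\rho^*\Delta_i/(2d_i)$ to reach its least accessible point. The \textit{capture time} is the largest of these $n$ times. Since the gaps sum to $2\pi$, it is minimized exactly by \eqref{eqf}.

\begin{definition}[Capture Ratio and Admissibility]
The capture ratio of a formation is $\max_i\Delta_i/f_i$, that is, its capture time divided by the optimal one. For $0<\eps\le\eta\le1$, a formation is $(\eps,\eta)$-admissible if
\begin{equation}\label{eqadm}
(1-\eta)f_i\le\Delta_i\le(1+\eps)f_i,\qquad i=1,\dots,n.
\end{equation}
\end{definition}

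The upper bound in \eqref{eqadm} limits the capture time, and the lower bound keeps robots apart. For $\eta=1$, only the capture ratio is constrained.

\begin{definition}[Policy and Disturbance]
An update changes the utility of one robot. A policy is a deterministic rule that assigns a formation to each initial utility vector and each finite sequence of updates. A robot is disturbed by an update if its phases before and after it differ. The disturbance of a policy is the largest number of robots disturbed by a single update, over all initial utilities and all sequences.
\end{definition}

A policy is admissible if all its formations are admissible for the current utilities. Its capture ratio is the supremum over its formations. A policy may use all utilities and the whole history, and may rotate the formation freely. Any deterministic order-preserving controller that settles between updates gives a policy, and a disturbed robot must depart from the speed $\omega^*$ during the transition.

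We call a policy \textit{anonymous} if its gaps depend only on the current utilities and a cyclic shift of the utilities shifts the gaps in the same way. Both guidelines of \cite{yao} are anonymous.

\begin{remark}\label{remends}
Equal spacing has disturbance $0$ and capture ratio at most $\kappa$. The guideline \eqref{eqf} has capture ratio $1$, but every update disturbs at least $n-2$ robots. Indeed, an update of $\mu_v$ multiplies all gaps not adjacent to $r_v$ by a common factor different from $1$. Hence no two robots other than $r_v$ can both keep their phases.
\end{remark}

Our aim is to find the trade-off between these extremes. Throughout, we write
\begin{equation}\label{eqS}
m=\frac{\eps n}{\kappa},\qquad S=\min\Big\{n,\ \sqrt{\frac{\kappa n}{\eta}}+\frac\kappa\eps\ln^2(2+m)\Big\}.
\end{equation}

\section{Low-disturbance Circumnavigation Control Algorithm}\label{sec3}

\textbf{Notations.} An \textit{interval} $I=[a,b]$ has integer endpoints $a<b$. It consists of the gaps $a,\dots,b-1$, and its \textit{interior} consists of the robots $a+1,\dots,b-1$. Its length is $|I|=b-a$ and its weight is $W_I=d_a+\dots+d_{b-1}\ge|I|$. Implied constants are absolute unless $\kappa$ is said to be fixed.

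Form a binary tree with root $[1,n+1]$ at depth $0$. A node $J=[a,b]$ with $|J|\ge2$ has the children $J^-=[a,c]$ and $J^+=[c,b]$, where $c=\lfloor(a+b)/2\rfloor$. Then $|J^\pm|\ge|J|/3$. A node of depth $k$ has length at most $\lceil n2^{-k}\rceil$, which is at most $2n2^{-k}$ if the node is internal.

A vector $p$ of numbers $p_J\in(0,1)$, one for each internal node, subdivides the circle by
\[
x_1=0,\qquad x_{n+1}=2\pi,\qquad x_c=x_a+p_J(x_b-x_a).
\]
Let $A_J(p)=x_b-x_a$ be the arc assigned to $J$. The choice $p^0_J=W_{J^-}/W_J$ gives $A_J=2\pi W_J/W$, and so reproduces \eqref{eqf}.

Set $H=\lceil\log_2(2+m)\rceil$. Let $\mathcal P$ be the convex set of vectors $p$ such that $p_J=p_J^0$ at depths $k\ge H$, while
\[
\frac{p_J}{p_J^0},\ \frac{1-p_J}{1-p_J^0}\in\big[e^{-\eps/(2H)},e^{\eps/(2H)}\big]\quad\text{at depths }k<H.
\]

\begin{lemma}\label{lemtree}
For $p\in\mathcal P$ and every node $J$, the ratio of $A_J(p)$ to $2\pi W_J/W$ lies in $[e^{-\eps/2},e^{\eps/2}]$. The point $x_j$ depends on $p_J$ only if $j$ is in the interior of $J$, and in that case $0\le\partial x_j/\partial p_J\le A_J(p)$.
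\end{lemma}

\begin{proof}
The arc $A_J$ is $2\pi$ times a product with one factor $p_I$ or $1-p_I$ for each proper ancestor $I$ of $J$. At most $H$ factors differ from their values at $p^0$, which gives the first claim. By the recursion, $p_J$ affects only points in the interior of $J$. For such a point, either $x_j=x_a+A_Jp_Jw$ or $x_j=x_b-A_J(1-p_J)w$, where $w\in[0,1]$ depends only on proper descendants of $J$. This gives the derivative bound. \qed
\end{proof}

Rounding the weights would make $p$ insensitive to most updates, but all robots of a node would move whenever a threshold was crossed. We therefore give each robot its own thresholds. The robots of a node then agree on a rounded weight except across a narrow seam. When the weight changes, the seam slides, and only the robots that it passes have to move. The thresholds are ordered so that a seam compresses gaps and never stretches them.

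For $0<\lambda<1$, fix a smooth non-decreasing staircase $Q_\lambda:\mathbb R\to\mathbb R$ with
\[
Q_\lambda(y+1)=Q_\lambda(y)+1,\qquad Q_\lambda=0\text{ on }[0,1-\lambda],\qquad Q_\lambda'\le2/\lambda.
\]
It satisfies $|Q_\lambda(y)-y|\le1$. For an internal node $J$ of depth $k$, define the constants
\begin{equation}\label{eqpar}
\eta_k=\frac{\eta\,2^{-k/2}}{64},\qquad M_J=\min\Big\{\frac{\eps|J|}{36H},\sqrt{\kappa\eta_k|J|}\Big\},\qquad\lambda_J=\frac{M_J}{\eta_k|J|}.
\end{equation}
Call $J$ \textit{rounded} if $k<H$ and $\lambda_J<1$.

\begin{formation}\label{fg}
For $1\le j\le n+1$ and a rounded node $J=[a,b]$, let $u$ be the point of $[0,1]$ nearest to $(j-a)/|J|$, and put
\begin{equation}\label{eqround}
\hat W^\pm=M_J\,Q_{\lambda_J}\Big(\frac{W_{J^\pm}}{M_J}\pm u\Big),\qquad p_J(j)=\frac{\hat W^-}{\hat W^-+\hat W^+}.
\end{equation}
For all other internal nodes put $p_J(j)=p_J^0$. The phase of $r_j$ is $\Phi_j(\mu)=x_j(p(j))$.
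\end{formation}

Note that $\Phi_1=0$ and $\Phi_{n+1}=2\pi$.

\begin{theorem}\label{thmupper}
Let $n\ge3$, $\kappa\ge2$ and $0<\eps\le\eta\le1$. Then $\Phi$ is smooth on $[1,\kappa]^n$, and every $\Phi(\mu)$ is an $(\eps,\eta)$-admissible formation. The disturbance of $\Phi$ is at most
\[
\min\Big\{n,\ 570\sqrt{\kappa n/\eta}+150\,\kappa H^2/\eps\Big\}=O(S).
\]
\end{theorem}

\begin{proof}
\textit{Accuracy.} Let $\gamma=\eps/(6H)$. For a rounded node,
\[
|\hat W^\pm-W_{J^\pm}|\le2M_J\le\frac{\eps|J|}{18H}\le\gamma W_{J^\pm}.
\]
Hence $\hat W^\pm>0$ and $\Phi$ is smooth. Since $(1+\gamma)/(1-\gamma)\le e^{3\gamma}$, we also have $p(j)\in\mathcal P$ for every $j$.

As functions of $u$, the weight $\hat W^-$ is non-increasing and $\hat W^+$ is non-decreasing. Their derivatives are at most $2M_J/\lambda_J=2\eta_k|J|$ in absolute value, and $\hat W^-+\hat W^+\ge W_J/2$. So the derivative of the quotient in \eqref{eqround} lies in $[-4\eta_k|J|/W_J,0]$. Passing from $j$ to $j+1$ increases $u$ by at most $1/|J|$. Therefore
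\begin{equation}\label{eqstep}
0\le p_J(j)-p_J(j+1)\le4\eta_k/W_J.
\end{equation}
This is trivially true for the other internal nodes as well.

\textit{Admissibility.} For $1\le j\le n$, write
\[
\Phi_{j+1}-\Phi_j=A_{[j,j+1]}(p(j))-E_j,\qquad E_j=x_{j+1}(p(j))-x_{j+1}(p(j+1)).
\]
By Lemma \ref{lemtree}, the first term lies between $(1-\eps/2)f_j$ and $(1+\eps)f_j$. The segment from $p(j+1)$ to $p(j)$ lies in $\mathcal P$, where $A_J\le4\pi W_J/W$. At most one node of each depth has $j+1$ in its interior. Integrating along the segment and using \eqref{eqstep} and $d_j\ge1$, we get
\[
0\le E_j\le\frac{16\pi}{W}\sum_{k\ge0}\eta_k<\frac\eta2\cdot\frac{2\pi}W\le\frac\eta2f_j.
\]
Since $\eps\le\eta$, it follows that $(1-\eta)f_j<\Phi_{j+1}-\Phi_j\le(1+\eps)f_j$. In particular, all gaps are positive.

\textit{Disturbance.} An update of $\mu_v$ changes only $d_{v-1}$ and $d_v$, and it changes the weight of any node by at most $\kappa$. Call a node \textit{affected} if it contains one of these two gaps. There are at most two affected nodes of each depth. By Lemma \ref{lemtree}, $r_j$ is disturbed only if $p_J(j)$ changes for an affected node $J$ with $j$ in its interior.

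Affected nodes of depth at least $H$ lie inside at most two nodes of depth $H$. They account for at most $2n2^{-H}\le2\kappa/\eps$ robots.

Now let $J$ be an affected internal node of depth $k<H$, and put $L=|J|$. Suppose that $J$ is rounded. The argument of each staircase in \eqref{eqround} shifts by at most $\kappa/M_J$. Its value changes only if the segment between the old and new arguments meets $\mathbb Z+(-\lambda_J,0)$. For each sign, this confines $u$, modulo $1$, to an arc of length $\lambda_J+\kappa/M_J$. The interior robots have $u=1/L,\dots,(L-1)/L$. Hence $J$ accounts for at most
\[
2\big(L\lambda_J+\kappa L/M_J+1\big)
\]
robots. The same bound holds if $J$ is not rounded, because then $\lambda_J\ge1$. By \eqref{eqpar},
\[
L\lambda_J\le\sqrt{\frac{\kappa L}{\eta_k}},\qquad\frac{\kappa L}{M_J}\le\frac{36\kappa H}\eps+\sqrt{\frac{\kappa L}{\eta_k}},\qquad\frac{\kappa L}{\eta_k}\le\frac{128\,\kappa n}{\eta}\,2^{-k/2}.
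\]
The total is therefore at most
\[
\frac{2\kappa}\eps+4\sum_{k=0}^{H-1}\Big(2^{1-k/4}\sqrt{\frac{128\kappa n}\eta}+\frac{36\kappa H}\eps+1\Big)\le570\sqrt{\frac{\kappa n}\eta}+\frac{150\kappa H^2}\eps.
\]
Finally, $H\le3\ln(2+m)$, and no update disturbs more than $n$ robots. \qed
\end{proof}

\begin{remark}
The proof uses only that $d_i\ge1$ and that an update has size at most $\kappa$. It therefore also covers robots that quit ($\mu_v=0$) and later rejoin in their own place, provided that no two adjacent robots are absent together. Apply the construction to $2\mu$ with parameter $2\kappa$, and treat the phase of an absent robot as virtual. Its two gaps merge, and $d_{v-1}+d_v$ is exactly the weight that \eqref{eqf} gives to the merged gap.
\end{remark}

It remains to steer the team so that undisturbed robots also keep their speed during the transition. Let $\mu(t)$ be piecewise constant, with $\mu(t)=\mu(0)$ for $t<0$. Fix a manoeuvre time $\delta>0$, and define
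\[
\xi_i(t)=\frac1\delta\int_{t-\delta}^t\Phi_i(\mu(t'))\,dt',\qquad g_i=\xi_{i+1}-\xi_i.
\]
With positive gains $k_\rho,k_z,k_\varphi$ and $[y]_+=\max\{y,0\}$, the control law is
\begin{align}
\dot\rho_i&=k_\rho(\rho^*-\rho_i),\qquad\dot z_i=-k_zz_i,\label{eqrz}\\
\dot\varphi_i&=\omega^*+\big(k_\varphi+[\dot\xi_i]_+\big)\frac{\Delta_i}{g_i}-\big(k_\varphi+[-\dot\xi_i]_+\big)\frac{\Delta_{i-1}}{g_{i-1}}.\label{eqlaw}
\end{align}
The part \eqref{eqrz} is taken from \cite{franchi,yao}.

\begin{theorem}\label{thmlaw}
Suppose that $\rho_i(0)>0$ and $\Delta_i(0)>0$ for all $i$. Under \eqref{eqrz} and \eqref{eqlaw}, the following hold.
\begin{enumerate}
\item[(a)] The order is preserved, and $\rho_i-\rho^*$, $z_i$ and $\Delta_i-g_i$ tend to zero exponentially.
\item[(b)] If the utilities are eventually equal to $\mu$, then $\Delta_i\to\Phi_{i+1}(\mu)-\Phi_i(\mu)$ and $\dot\varphi_i\to\omega^*$ exponentially.
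\item[(c)] If $\Delta(0)=g(0)$, then $\Delta=g$ at all times, and $\dot\varphi_i=\omega^*$ except during the $\delta$ time units after an update that changes $\Phi_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
The claims on $\rho_i$ and $z_i$ are immediate, and $\rho_i$ stays positive. By Theorem \ref{thmupper} and compactness, $g_i$ is bounded above and away from zero, and $\dot\xi_i$ is bounded. So \eqref{eqlaw} reads $\dot\theta_i=a_i\Delta_i-b_i\Delta_{i-1}$, with $a_i(t)$ and $b_i(t)$ in a fixed range $[a_-,a_+]$, $a_->0$. Hence
\begin{equation}\label{eqgap}
\dot\Delta_i=a_{i+1}\Delta_{i+1}-(a_i+b_{i+1})\Delta_i+b_i\Delta_{i-1}.
\end{equation}
As in \cite{yao}, the system matrix is Metzler, so the gaps stay positive. Its columns sum to zero, so its transition matrices are column stochastic. Let $G$ be the adjacency matrix of the ring. Over any unit of time, the transition matrix is entrywise at least $e^{-2a_+}\exp(a_-G)$, whose entries exceed some $\beta>0$. It therefore contracts zero-sum vectors by the factor $1-n\beta$ in the $\ell^1$ norm.

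Since $a_ig_i-b_ig_{i-1}=\dot\xi_i$, the vector $g$ also solves \eqref{eqgap}. The difference $\Delta-g$ has zero sum. It thus decays exponentially, and it vanishes identically if it vanishes initially. The remaining claims follow from
\[
\dot\varphi_i-\omega^*=\frac{\Phi_i(\mu(t))-\Phi_i(\mu(t-\delta))}{\delta}+a_i(\Delta_i-g_i)-b_i(\Delta_{i-1}-g_{i-1}).
\]
\qed
\end{proof}

\begin{remark}
Robot $r_i$ measures only its two adjacent gaps and its position relative to the target. To evaluate $\Phi_{i-1}$, $\Phi_i$ and $\Phi_{i+1}$, it needs its label, the parameters $n,\kappa,\eps,\eta$, and $O(\log n)$ of the sums $W_J$. We assume that these sums are available without delay. Remark \ref{remfar} and Theorem \ref{thmthreshold}(b) explain why distant information and labels appear.
\end{remark}

\section{Lower Bounds and Analysis}\label{sec4}

The two terms of $S$ have different causes. The first arises because a few robots that cannot overtake can move only a short distance. The second arises because wear can repeatedly strike where the formation has the least tolerance left.

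\subsection{The Cost of Transport}

\begin{lemma}\label{lemflux}
Let $n\ge16$ and $\eps\le1/50$. Every $(\eps,\eta)$-admissible policy has disturbance
$s=\Omega\big(\min\{n,\sqrt{\kappa n/\eta}+\kappa/\eps\}\big)$.
\end{lemma}

\begin{proof}
Call the sum of the $f_i$ over an arc of consecutive gaps its \textit{ideal length}. In an admissible formation, every arc is within $2\pi\eps$ of its ideal length. This follows by applying the upper bound in \eqref{eqadm} to the arc and to its complement.

Put $h=\min\{\kappa-1,n\}$, $T=\lceil n/(2h)\rceil\le2n/h$ and $q=\lfloor n/4\rfloor\ge n/5$. Start with all utilities equal to $1$, and raise those of $r_1,\dots,r_T$ to $1+h$, one at a time. The total $W$ grows from $n$ to at least $3n/2$. Since $T+2q\le n$, the set $U$ of the last $2q$ robots keeps utility $1$.

Split $U$ into $q$ pairs $(r_j,r_{j+q})$. The ideal length $2\pi q/W$ of the arc between the robots of a pair falls by at least $2\pi/15$. Its actual length therefore falls by at least $2\pi(1/15-2\eps)\ge2\pi/40$. So the phases in $U$ travel at least $2\pi n/200$ in total, and at least $2\pi h/400$ in some single update.

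We may assume that $s\le n/30$, so that $s+1\le2q$. Each disturbed robot of $U$ is then at most $s$ places from an undisturbed robot of $U$, and its displacement is the change of the arc between them. The ideal length of this arc changes by at most $2\pi sh/n^2$. Both before and after the update, its actual length differs from the ideal one by at most $2\pi\min\{\eps,\eta s/n\}$, where we use \eqref{eqadm} and $\eps\le\eta$. Summing over at most $s$ robots gives
\[
\frac h{400}\le\frac{s^2h}{n^2}+2s\min\Big\{\eps,\frac{\eta s}n\Big\}.
\]
The first term on the right is at most $h/900$. Hence $s\ge h/(1440\eps)$ and $s^2\ge hn/(1440\eta)$. Since either $h=n$ or $h\ge\kappa/2$, the lemma follows. \qed
\end{proof}

\begin{remark}\label{remfar}
This sequence of updates is fixed, so knowing it in advance does not help. Moreover, some robot of the pair with $j=n-2q+\lceil q/2\rceil$ has to move, and both are at least $n/10$ places from every updated robot. Thus every admissible policy sometimes reacts far from the update. If its disturbance is $o(n)$, it cannot work by passing motion from neighbour to neighbour.
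\end{remark}

\subsection{The Cost of Wear}

The next proof follows the strategy of \cite{bks}, with the unused tolerance of the gaps in place of empty array cells.

\begin{lemma}\label{lemwear}
Let $\kappa\ge2$ be an integer, and suppose that $N=\min\{m,1/\eps\}\ge e^{320}$. Put $D=\lfloor(\ln N)/16\rfloor$. Every policy with capture ratio at most $1+\eps$ has disturbance $s\ge\kappa D^2/(2800\,\eps)$.
\end{lemma}

\begin{proof}
Initially, for $1\le i\le n$, let $\mu_i=\kappa$ if $\kappa$ divides $i$, and $\mu_i=1$ otherwise. We shall make $T=\lfloor m\rfloor$ updates, each lowering a utility by $h=\kappa-1$, from $\kappa$ to $1$. The final total $W_*$ is known in advance. At all times, $W_*\le W\le W_*+\eps n$ and $W\le2n$. Rescale the phases of the policy as $x_i=\theta_iW_*/(2\pi(1+\eps))$. Then
\[
x_{i+1}-x_i\le d_i,\qquad x_{i+n}-x_i=W_*/(1+\eps).
\]

\textit{Step 1: a lazy copy.} We maintain a second vector $y$, with the same periodic extension and initially equal to $x$. After an update at robot $v$ and the response of the policy, repeat the following as long as some gap has $y_{i+1}-y_i>d_i$. One of its endpoints has $y\ne x$; \textit{copy} that robot, by setting $y=x$ there.

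Each robot is copied at most once per update, so the process stops. Let $c_t$ be the number of copies after update $t$. A copied robot has been disturbed since its previous copy, or since the start. Therefore
\begin{equation}\label{eqcopies}
c_1+\dots+c_T\le sT.
\end{equation}
A violated gap is always adjacent to $v$ or to a robot already copied after this update. Hence $v$ and the copied robots form an arc of the ring. We represent it by a set $B$ of at most $c_t+1$ consecutive integers containing $v$.

After the copying, each gap has a \textit{slack} $d_i-(y_{i+1}-y_i)\ge0$. Let $\sigma(I)$ be the average slack of the gaps of an interval $I$. For $K_1=[1,n+1]$, we always have
\begin{equation}\label{eqtotal}
\sigma(K_1)=\frac1n\Big(W-\frac{W_*}{1+\eps}\Big)\le3\eps.
\end{equation}
Put $\alpha=\eps/D$, and define the \textit{score} of $I$ as $\sigma(I)-\alpha\ln|I|$.

\textit{Step 2: choosing the updates.} We maintain intervals
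\[
K_1\supseteq I_1\supseteq K_2\supseteq I_2\supseteq\dots\supseteq I_D\supseteq K_{D+1}.
\]
To \textit{build} level $k$, let $I_k$ be a subinterval of $K_k$ with least score, and obtain $K_{k+1}$ by removing $\lfloor|I_k|/3\rfloor$ gaps from each end of $I_k$. Initially we build levels $1,\dots,D$ in this order.

Each update lowers the utility of a robot $v$ of utility $\kappa$ in the interior of $K_{D+1}$. Step 3 shows that one exists. After the copying, let $K'_{k+1}$ be the smallest interval that contains $K_{k+1}$ and has $B$ in its interior. Let $k^*$ be the first level with $|K'_{k+1}|>|I_k|/2$, or $D+1$ if there is none.

Levels $k<k^*$ \textit{survive}: we keep $I_k$ and replace $K_{k+1}$ by $K'_{k+1}$. This is still inside $I_k$, since reaching an endpoint of $I_k$ would require length at least $2|I_k|/3$. The intervals $I_k$ with $k\ge k^*$ are \textit{retired}, and their levels are built again in order. Each build counts as a new interval, even if its endpoints have occurred before.

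\textit{Step 3: slack and length.} Let $\sigma_k$ be the value of $\sigma(I_k)$ when $I_k$ was built, and let its \textit{age} $\tau_k$ be the number of updates since then. We claim that
\begin{equation}\label{eqinv}
\sigma(K_{k+1})\le\sigma_k+3\alpha-h\tau_k/|I_k|.
\end{equation}
When $I_k$ was built, its score was minimal. So every subinterval $J$ of $I_k$ then had total slack at least
\[
\sigma_k|J|-\alpha|J|\ln(|I_k|/|J|)\ge\sigma_k|J|-\alpha|I_k|/e.
\]
The current $K_{k+1}$ has length at least $|I_k|/3$, and its complement in $I_k$ consists of at most two intervals. Its average slack at that time was therefore at most $\sigma_k+6\alpha/e\le\sigma_k+3\alpha$. Every set $B$ since then lies in its interior. Hence its endpoints have not been copied, and each update has reduced its total slack by exactly $h$. This proves \eqref{eqinv}.

When $I_{k+1}$ was built, its score was at most that of $K_{k+1}$. By \eqref{eqinv}, this score exceeded the initial score of $I_k$ by at most $(3+\ln3)\alpha\le5\alpha$. By \eqref{eqtotal}, the initial score of $I_1$ was at most $3\eps-\alpha\ln n$. As slack is non-negative,
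\[
-\alpha\ln|I_k|\le3\eps+5D\alpha-\alpha\ln n.
\]
Using $n=\kappa m/\eps$ and the definition of $N$, we obtain
\begin{equation}\label{eqlength}
|I_k|\ge ne^{-8D}\ge n/\sqrt N\ge\max\{\kappa m\sqrt N,\ \kappa/\eps\}.
\end{equation}
In particular, $|K_{D+1}|\ge\kappa(m+2)$. Its interior contains at least $T$ multiples of $\kappa$, so a robot of utility $\kappa$ is available for every update. Also, $|K_{k+1}|\le|I_k|/3+2\le|I_k|/2$ when level $k$ is built. Together with the survival rule, this shows that at all times
\begin{equation}\label{eqhalf}
|I_{k+1}|\le|I_k|/2.
\end{equation}

\textit{Step 4: intervals have short lives.} Set $\tau_{D+1}=0$. When $I_{k+1}$ was built, $I_k$ had age $\tau_k-\tau_{k+1}\ge0$, and minimality of the score gave $\sigma_{k+1}\le\sigma(K_{k+1})$. Similarly, $\sigma_1\le3\eps$. Apply \eqref{eqinv} at those moments for $k<D$, and at the present moment for $k=D$. Adding the inequalities and using $\sigma(K_{D+1})\ge0$ gives
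\[
\sum_{k=1}^D\frac{\tau_k-\tau_{k+1}}{|I_k|}\le\frac{3\eps+3D\alpha}h=\frac{6\eps}h.
\]
By \eqref{eqhalf}, $\sum_{k\le j}1/|I_k|\le2/|I_j|$ for every $j$. Writing $\tau_k=\sum_{j\ge k}(\tau_j-\tau_{j+1})$ and using \eqref{eqlength}, we get
\[
\sum_{k=1}^D\frac{2\tau_k+1}{|I_k|}\le\frac{24\eps}h+\frac{2\eps}\kappa\le\frac{50\eps}\kappa.
\]
Sum this over the $T$ moments just before the updates. An interval $I$ that serves as some $I_k$ at $\ell(I)$ of these moments has the ages $0,\dots,\ell(I)-1$. Hence
\begin{equation}\label{eqlife}
\sum_I\frac{\ell(I)^2}{|I|}\le\frac{50\eps T}\kappa,\qquad\sum_I\ell(I)=DT.
\end{equation}

\textit{Step 5: retirements require copies.} Call $|K'_{k+1}|-|K_{k+1}|$ the \textit{growth} of level $k$ at update $t$. It equals the number of members of $B$ outside the interior of $K_{k+1}$, so it is at most $c_t$. If level $k+1$ survives, then $B$ lies in the interior of $I_{k+1}\subseteq K_{k+1}$, and level $k$ does not grow. Thus the levels $k\le k^*$ have total growth at most $2c_t$.

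An interval $I$ retired at level $k^*$ has accumulated growth more than $|I|/2-(|I|/3+2)\ge|I|/7$ over its life, including its last update. By \eqref{eqcopies}, such intervals have total length at most $14sT$. By \eqref{eqhalf}, the deeper intervals retired with them at most double this total, and the intervals present at the end contribute at most $2n$. So $\sum_I|I|\le28sT+2n$.

The Cauchy--Schwarz inequality and \eqref{eqlife} now give
\[
(DT)^2\le\frac{50\eps T}\kappa\,(28sT+2n).
\]
Since $T\ge m/2$, we have $2n/T\le4\kappa/\eps$. Since $D\ge20$, it follows that
$28s\ge(D^2/50-4)\kappa/\eps\ge\kappa D^2/(100\eps)$. \qed
\end{proof}

\subsection{The Optimal Trade-off and the Threshold}

\begin{theorem}\label{thmtight}
Let $n\ge16$, $\kappa\ge2$, $0<\eps\le1/50$ and $\eps\le\eta\le1$. The least disturbance of an $(\eps,\eta)$-admissible policy is $\Theta(S)$, with $S$ as in \eqref{eqS}.
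\end{theorem}

\begin{proof}
Theorem \ref{thmupper} gives the upper bound. For the lower bound we may replace $\kappa$ by $\lfloor\kappa\rfloor$, which restricts the utilities and reduces $S$ by at most a factor $2$. Put $X=\sqrt{\kappa n/\eta}$ and $Y=(\kappa/\eps)\ln^2(2+m)$.

If $m\le e^{640}$, then $Y=O(\kappa/\eps)$, and Lemma \ref{lemflux} suffices. If $m>e^{640}$ and $\eps>m^{-1/2}$, then
\[
X\ge\sqrt{\kappa n}=\frac\kappa\eps\sqrt{\eps m}\ge\frac\kappa\eps\,m^{1/4}.
\]
So $Y=O(X)$, and Lemma \ref{lemflux} again suffices. In the remaining case, $N\ge\sqrt m\ge e^{320}$. Lemma \ref{lemwear} then gives the bound $\Omega(Y)$, and Lemma \ref{lemflux} gives $\Omega(\min\{n,X\})$. \qed
\end{proof}

Theorem \ref{thmtight} concerns nearly optimal formations. One might hope that a much smaller disturbance still allows a moderate capture ratio. The next theorem rules this out.

\begin{theorem}\label{thmthreshold}
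Suppose that a policy has capture ratio $R$ and disturbance at most $s$, where $s\ge1$ is an integer.
\begin{enumerate}
\item[(a)] It satisfies $R\ge\kappa\big(1-6s\sqrt{\kappa/n}\big)$.
\item[(b)] If it is anonymous, it satisfies $R\ge\kappa(1-4\kappa s/n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part we may assume that $R$ is finite and the bound is positive.

(a) Let $q=\lceil s\sqrt{\kappa n}\rceil\le2s\sqrt{\kappa n}<n/3$ and $n'=n-2q$. Start with all utilities equal to $\kappa$. The quantities
\[
Z_j=\sum_{i=j}^{j+q-1}(\theta_{i+q}-\theta_i),\qquad j=1,\dots,n,
\]
have average $2\pi q^2/n$. Fix $j$ with $Z_j\ge2\pi q^2/n$, and lower the utilities of $r_j,\dots,r_{j+2q-1}$ to $1$, one at a time.

Throughout, $W\ge\kappa n'$, so every gap is at most $2\pi R/n'$. A disturbed robot is at most $s$ places from an undisturbed one, so it moves by at most $2\pi Rs/n'$. Each update therefore changes $Z_j$ by at most $2\pi Rs^2/n'$. At the end, $Z_j\le2\pi Rq^2/(\kappa n')$. Hence
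\[
\frac{q^2}n\le\frac{Rq^2}{\kappa n'}+\frac{2qRs^2}{n'},
\]
and so
\[
\frac R\kappa\ge\frac{1-2q/n}{1+2\kappa s^2/q}\ge1-\frac{2q}n-\frac{2\kappa s^2}q\ge1-6s\sqrt{\frac\kappa n}.
\]

(b) Give $r_1,\dots,r_{2s+2}$ utility $1$ and all other robots utility $\kappa$, and let $\theta$ be the initial formation. Raise $\mu_1$ to $\kappa$, then lower $\mu_{2s+3}$ to $1$. These two updates shift the utility vector by one place. By anonymity, the new formation is $\theta'_i=\theta_{i-1}+a$ for some constant $a$.

At least $n-2s$ robots have $\theta_i'=\theta_i$, so at least $n-2s$ of the initial gaps equal $a$. One of them is among the $2s+1$ gaps with $d_i=1$, whence $a\le2\pi R/W$. The other gaps are at most $2\pi R\kappa/W$. Adding all gaps gives $W\le R(n+2\kappa s)$. Since $W\ge\kappa(n-4s)$ and $\kappa\ge2$, we obtain
$R/\kappa\ge1-4s/n-2\kappa s/n\ge1-4\kappa s/n$. \qed
\end{proof}

\begin{corollary}
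Fix $\kappa\ge2$ and let $n\to\infty$.
\begin{enumerate}
\item[(a)] Policies with disturbance $o(\sqrt n)$, and anonymous policies with disturbance $o(n)$, have capture ratio at least $\kappa-o(1)$. Equal spacing already has capture ratio at most $\kappa$.
\item[(b)] A smooth guideline has disturbance $O(\sqrt n)$ and capture ratio $1+O(\ln^2n/\sqrt n)$, and keeps every gap at least $f_i/2$.
\item[(c)] Policies with disturbance $O(\sqrt n)$ have capture ratio $1+\Omega(\ln^2n/\sqrt n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem \ref{thmthreshold} and Remark \ref{remends}. For (b), take $\eta=1/2$ and $\eps=\ln^2n/\sqrt n$ in Theorem \ref{thmupper}. For (c), take $\eta=1$ and $\eps=a\ln^2n/\sqrt n$ with a constant $a>0$. Then $S\ge\kappa\sqrt n/(4a)$ for large $n$. If $a$ is small enough, Theorem \ref{thmtight} shows that the given disturbance does not allow capture ratio $1+\eps$. \qed
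\end{proof}

\section{Concluding Remarks and Future Work}\label{sec5}

We have determined, up to absolute constants, how many robots a deterministic order-preserving policy must disturb to keep utility-based spacing nearly optimal when utilities change one at a time. Memory improves on a smooth formation guideline by at most a constant factor. For a fixed utility range and fixed small tolerances, the optimal number is $\Theta(\sqrt n)$, whereas anonymous guidelines such as those of \cite{yao} need $\Theta(n)$.

The results are asymptotic. The constants have not been optimized, the bound of Theorem \ref{thmupper} is below $n$ only for very large teams, and no experiments have been carried out. The control law assumes that sums of utilities are available without delay, and the guideline does not cover the absence of several adjacent robots. It remains open to remove these two restrictions and to determine the best capture ratio at disturbance $c\sqrt n$ for each constant $c$.

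\end{document}
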